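# THE LIMIT OF LEARNING WHERE TO STORE: THE EXACT EXPONENT FOR SMALL ROUTERS AND SPREAD DATA IN DIMENSION $r^2-1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query-aware IVF speeds up vector search by copying vectors into the lists where queries will look for them. We determine the best speed-up over a linear scan that $t$ lists can guarantee for inner-product search in dimension $d$, under two assumptions. The rule that routes queries to lists must be much smaller than the dataset, and the data must be *spread*: each query's scores have bounded density.

For $d=r^2-1$ we construct a spread instance on which recall $\alpha$ requires scanning a fraction $\alpha^{r/(r-1)}(t+1)^{-1/(r-1)}-o(1)$ of the data, whatever the centroids, probe count and memory. Conversely, for every $d\ge3$, every spread instance of size at least a fixed polynomial in $t$ has an index that scans a fraction $\tilde O(t^{-1/(\sqrt{d+1}-1)})$. This index does not route by centroids. The exponent is therefore exact when $d+1$ is a square, and is $(1+o(1))/\sqrt d$ in general. If either the probes per query or the copies per vector are limited to $t^{o(1)}$, the worst-case exponent is at most $1/\lfloor d/4\rfloor$.

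## 1 INTRODUCTION

An inverted-file (IVF) index keeps $n$ vectors in $t$ lists, and a query reads only some of them. *Learning Where to Store* (Anonymous, 2027) uses sample queries to decide which lists should receive extra copies of each vector. It reports a median speed-up of $1.63\times$ over its IVF baselines. It also certifies that its greedy placements reach within 1.3% of the best coverage at their budgets. A large further gain must therefore come from something that the optimization holds fixed: the centroids, the routing rule, the probe count or the sample. We ask how much can be guaranteed when all of these are free.

The best published guarantee known to us comes from shallow cuttings (Matoušek, 1992). In fixed dimension they give $t$ overlapping lists of $O(n\,t^{-1/\lfloor d/2\rfloor})$ vectors each, and one probe suffices. Lower bounds in related models (Erickson, 2000; Afshani, 2012) have exponents of order $1/\sqrt d$. For spread data we find the exact exponent and an instance that attains it.

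> **Main Result**: Let $d=r^2-1$. For spread data, small routers and constant recall, the best index with $t$ lists scans $\tilde\Theta(n\,t^{-1/(r-1)})$ candidates in the worst case.

For example, take $d=768$, a thousand lists and recall 0.9. On our instance, as $n\to\infty$, every IVF index scans more than 68% of the data, even with unlimited memory and full knowledge of the query distribution.

Both assumptions are necessary.

- **The router must be small.** A router that contains the dataset can compute the neighbors itself and name their lists. We bound only the router's description length, which covers trained centroids and neural routers. The lists are unrestricted.
- **The data must be spread.** No short interval may contain a disproportionate share of a query's scores. Without this condition the upper bound is false (Remark A.3).

**Summary of Contributions and Organization.** Section 2 sets up the model, and Appendix A contains the proofs.

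- **Lower bound.** An instance made of rank-one Hermitian matrices is hard for every placement and every small router (Section 3.1).
- **Matching index.** An adaptive Gaussian filter meets this bound on every sufficiently large spread instance, up to logarithms and the density bound. It can be learned from queries without their ground-truth neighbors (Sections 3.2 and 3.3).
- **Probes and copies.** The matching index uses $\tilde O(\sqrt t)$ probes per query and copies per vector. For $d\ge16$, an index with only $t^{o(1)}$ of either has a worse exponent in the worst case (Section 4).

**Additional Related Work.** Ives et al. (2027) formulate query-aware replication for an arbitrary fixed router, and we use their definition of an index. Bounding the description length follows Andoni & Razenshteyn (2016).

Squaring a linear form to turn hyperplanes into halfspaces is the device behind the bounds of Erickson and Afshani. We use it over $\mathbb C$, where the resulting instance is spread. Lemma A.2 is a complex form of the intersection inequality of Busemann (1953), proved by the classical method. Section 4 adapts the lifted polynomial graphs of Mustafa & Ray (2014).

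The upper bound draws on the $\sqrt{\text{rank}}$ rectangle bounds of Lovett (2016), Rothvoss (2014), Sudakov & Tomon (2023) and Hunter et al. (2024). Those concern matrices whose nonzero entries are bounded away from zero, and they do not determine the constant in the exponent. Andoni et al. (2025) turn rectangle structure of this kind into partial-match indices. We also borrow Gaussian filters (Becker et al., 2016; Andoni et al., 2017), small adaptive Gaussian tilts (Eldan, 2013) and variational changes of basis (Lewis, 1978; Forster, 2002). Our additions are the sharp inequality of Lemma 3.2 and a filter that loses none of its constant.

## 2 Preliminaries

**Nearest Neighbor Search.** An *instance* consists of a base set $P$ of $n$ vectors in the unit ball of $\mathbb R^d$, with repetitions allowed, and a distribution $\mathcal Q$ on unit queries. The *score* of $p$ for $q$ is $\langle q,p\rangle$. The set $G_K(q)$ holds the $K$ highest-scoring base vectors, with ties broken by a fixed rule. For unit base vectors this is also cosine and Euclidean search.

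The instance is *$\Gamma$-spread* if, for $\mathcal Q$-almost every $q$, each interval $I$ of length at least $n^{-1/3}$ contains the scores of at most $\Gamma|I|\,n$ base vectors. The notation $\tilde O$ hides polylogarithmic factors.

### 2.1 Inverted Indices

An *index* consists of lists $L_1,\dots,L_t\subseteq P$ and a *router*, which maps each query to a probe set $R(q)\subseteq[t]$. A query *finds* $p$ if it probes a list containing $p$. As in the source paper,

$$\mathrm{Recall}=\mathbb E_{q\sim\mathcal Q}\,\frac{|\{p\in G_K(q): q\text{ finds }p\}|}{K},\qquad \mathrm{Cost}=\mathbb E_{q\sim\mathcal Q}\sum_{j\in R(q)}|L_j|. \tag{1}$$

**Small routers.** An *$S$-bit router* is a member of a family of at most $2^S$ measurable routers, where the family is fixed before the instance. The member and the lists may depend on $P$ and $\mathcal Q$ in any way. IVF with 32-bit centroids and any probe count has $S=O(td)$. Our lower bounds carry the error term

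$$\beta=\sqrt{K\big(S+(t+1)\ln(n+1)\big)/n}. \tag{2}$$

For IVF with $t=\lfloor\sqrt n\rfloor$ and fixed $d$ and $K$, this is $\tilde O(n^{-1/4})$.

**Observation 1.** Add a list containing all of $P$. Send to this list alone every query that would otherwise scan more than $n$ entries. Recall does not fall, and cost does not rise. The new router, and the fraction $F(q)\in[0,1]$ of $n$ that $q$ now scans, are determined by the old router and the $t$ list sizes.

## 3 The Cost of the Best Placement

### 3.1 A hard instance

Fix an integer $r\ge2$. The traceless Hermitian $r\times r$ matrices, with the trace inner product, form a Euclidean space of dimension $r^2-1$. For unit vectors $u,v\in\mathbb C^r$, define

$$p_v=\sqrt{\tfrac r{r-1}}\,\Big(vv^*-\tfrac1rI\Big),\qquad q_u=-p_u,\qquad\text{so that}\quad\langle q_u,p_v\rangle=\frac{1-r|u^*v|^2}{r-1}.$$

These are unit vectors, and the score is largest exactly when $u\perp v$.

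Draw $n/K$ independent uniform vectors $v$, and put each $p_v$ into $P$ with multiplicity $K$. To draw a query, pick one of these $v$ uniformly and return $q_u$ for a uniform unit vector $u\perp v$.

**Theorem 3.1** (Lower bound)**.** *Fix integers $r\ge2$, $d\ge r^2-1$ and $K\ge1$, and fix $\alpha\in(0,1]$. Let $t$, $S$ and the router family depend on $n$. With probability $1-o(1)$ as $n\to\infty$ through multiples of $K$, the instance above is $r$-spread, and every index with $t$ lists, an $S$-bit router and recall at least $\alpha$ satisfies*

$$\mathrm{Cost}\ \ge\ n\Big(\alpha^{r/(r-1)}\,(t+1)^{-1/(r-1)}-3\beta\Big). \tag{3}$$

Halving the main term requires about $2^{r-1}$ times as many lists.

### 3.2 The adaptive filter

Now let $d\ge3$ and the instance be arbitrary. Put $r=\sqrt{d+1}$, which need not be an integer, and

$$\rho=\frac1{r-1},\qquad c=\frac2{r+1},\qquad \lambda=\frac1{1-c}=1+2\rho,\qquad \kappa=\lambda(2\lambda-1).$$

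Here $\lambda\le3$ and $\kappa=1+O(1/\sqrt d)$.

For a parameter $T\ge1$, the router keeps a *pilot sample* of $s=\lceil e^{\kappa T}\rceil$ independent uniform base vectors. Let $\tau(q)$ be the best score of $q$ in this sample. The *slack* of a pair is

$$M(q,p)=\tau(q)-\langle q,p\rangle=\langle f_q,z_p\rangle,\qquad f_q=(\tau(q),-q),\quad z_p=(1,p).$$

A true neighbor usually has $M\le0$, while almost every other pair has $M\ge0$.

Replacing $(f,z)$ by $(Af,A^{-\top}z)$ preserves the slack and changes the angle. The next lemma chooses $A$ so that slack shows up as a large cosine.

**Lemma 3.2** (Change of basis)**.** *Let $f,z$ be independent nonzero random vectors of norm at most 2 in $\mathbb R^{d+1}$, and let $0<\delta<1$. There is a matrix $A$ with $\|A\|,\|A^{-1}\|\le25(d+1)/\delta$ such that the cosine $\gamma$ of the angle between $Af$ and $A^{-\top}z$ satisfies*

$$\mathbb E\big[\langle f,z\rangle\,\gamma\big]\ \ge\ c\;\mathbb E\langle f,z\rangle-\delta. \tag{4}$$

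For $f=uu^*$ and $z=vv^*$, with $u,v$ independent and uniform and $A=I$, the two expectations have ratio exactly $c$. This is why the upper and lower bounds meet.

Algorithm 1 builds a list in many small random steps, and recomputes the basis before each one.

**Algorithm 1** Building one list and its probe rule

**Require:** base set $P$, query distribution $\mathcal Q$, pilot sample, parameter $T$

```
k ← ⌈T²⌉;  h ← T/k;  δ ← exp(−3λ²T)/k;  X_0 ≡ 0;  Y_0 ≡ 0
for i = 0, …, k−1 do
    reweight Q by exp(λ X_i(q)) and the uniform law on P by exp(λ Y_i(p))
    A_i ← matrix of Lemma 3.2 for f_q, z_p under these laws, normalized
    u_i(q) ← unit vector along A_i f_q
    v_i(p) ← unit vector along A_i^(−⊤) z_p
    draw a standard Gaussian vector g_i
    X_{i+1}(q) ← X_i(q) + √h ⟨g_i, u_i(q)⟩
    Y_{i+1}(p) ← Y_i(p) − √h ⟨g_i, v_i(p)⟩
store p if Y_k(p) ≥ T;  let q probe the list if X_k(q) ≥ T
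```

The index consists of $t$ independent runs that share one pilot sample. The router stores that sample and all the $A_i$ and $g_i$. Appendix A.2 chooses $T$ and handles rounding.

### 3.3 Guarantees

**Theorem 3.3** (Upper bound)**.** *Let $d\ge3$, $t\ge3$, $0<\eta\le1/2$ and $n\ge2Kt^\kappa/\eta$. Every $\Gamma$-spread instance has a random index with $t$ lists and an $\tilde O(t^\kappa d+td^2)$-bit router such that:*

1. *every unit query $q$ finds each $p\in G_K(q)$ with probability at least $1-\eta$;*
2. *$\mathbb E\,\mathrm{Cost}=O\big(\Gamma\,n\,t^{-\rho}\log^2t\,\log^2(1/\eta)\big)$, with an absolute implied constant;*
3. *in expectation, each query probes $\tilde O(\sqrt t)$ lists and each vector lies in $\tilde O(\sqrt t)$ lists.*

By Markov's inequality, some outcome has recall at least $1-3\eta$ and at most three times this cost.

**Corollary 3.4** (Exact exponent)**.** *Fix an integer $r\ge2$ and $d=r^2-1$. Fix $K$, $\alpha\in(0,1)$, $\Gamma\ge r$ and $0<\zeta<1/(\kappa+2\rho)$. Let $t=\lfloor n^\zeta\rfloor$, with $n$ a multiple of $K$, and allow routers of the size in Theorem 3.3. The least cost at recall $\alpha$, in the worst case over $\Gamma$-spread instances, is $\tilde\Theta(n\,t^{-1/(r-1)})$.*

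For $r\ge10$ we have $\kappa+2\rho<2$, so the corollary covers the source paper's choice $t=\lfloor\sqrt n\rfloor$. For other $d\ge3$ and small enough $\zeta$, the two theorems place the exponent between $1/(\sqrt{d+1}-1)$ and $1/(\lfloor\sqrt{d+1}\rfloor-1)$.

**Generalization.** Algorithm 1 never consults the true neighbors of a query, and guarantee 1 holds for all queries. Only the cost has to generalize from a sample.

**Corollary 3.5** (Learning without ground truth)**.** *Under the hypotheses of Theorem 3.3, build the index from $m$ independent samples of $\mathcal Q$ and apply Observation 1. Guarantee 1 still holds. The expected cost under $\mathcal Q$ exceeds the bound in guarantee 2 by at most $\tilde O\big(n\sqrt{td^2/m}\big)$. Hence $m=\tilde O(d^2t^{1+2\rho})$ queries suffice.*

## 4 Few Probes or Few Copies

The source paper trains for at most four probes and stores a median of 2.58 entries per vector. Keeping either quantity small changes the worst-case exponent.

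**Theorem 4.1** (Both resources are needed)**.** *Fix integers $k\ge2$, $d\ge4k$ and $K\ge1$, and fix $\alpha\in(0,1]$. There are constants $\Gamma,c_0>0$, depending only on $k$ and $\alpha$, and two random instances with the following property. Let $t$, $S$, the router family and an integer $b\ge1$ depend on $n$. With probability $1-o(1)$ as $n\to\infty$ through multiples of $K$, both instances are $\Gamma$-spread, and*

$$\mathrm{Cost}\ \ge\ n\big(c_0\,b^{-k}\,t^{-1/k}-2\beta\big) \tag{5}$$

*for every index with $t$ lists, an $S$-bit router and recall at least $\alpha$ that*

- *on the first instance, probes at most $b$ lists per query, or*
- *on the second instance, stores at most $bn$ entries.*

With $b=t^{o(1)}$ and $\beta$ negligible, the speed-up is at most $t^{1/\lfloor d/4\rfloor+o(1)}$. On the same instances, Theorem 3.3 achieves $t^{1/(\sqrt{d+1}-1)-o(1)}$.

### 4.1 Discussion

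These results separate two ways of improving query-aware IVF. At a bounded probe count, no centroids, sample or optimizer can guarantee an exponent above about $4/d$. Letting probes and copies grow together, with a different router, raises it to about $1/\sqrt d$ on spread data. No small router can guarantee more.

**Limitations.** The lower bounds concern constructed instances, and $\beta$ is not negligible at the sizes of the source paper's benchmarks. We do not analyze the build time of Algorithm 1. We do not know whether nearest-centroid routing can attain Theorem 3.3. We also do not determine the exact exponent when $d+1$ is not a square, or when the data are not spread.

## A Proofs

### A.1 Lower bounds

Both lower bounds start from a *pair law*. This is a distribution of $(q,p)$, with marginals $\nu$ and $\mu$, such that $\langle q,p\rangle>\langle q,p'\rangle$ almost surely for an independent $p'\sim\mu$.

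A pair law defines a random instance. The base set holds $n/K$ independent draws from $\mu$, each repeated $K$ times. A query picks one draw $p$ uniformly and samples $q$ conditionally on $p$. Almost surely, $G_K(q)$ consists of the $K$ repetitions of $p$.

Suppose that for $\nu$-almost every $q$ the score $\langle q,p'\rangle$ has density at most $\Gamma_0$. Slabs have VC dimension $O(d)$. By uniform convergence, with probability $1-o(1)$ the empirical mass of every slab is within $n^{-1/3}$ of its $\mu$-mass. The instance is then $(\Gamma_0+1)$-spread.

A *design* is a family of $t+1$ measurable rectangles $B_j\times D_j$. Its *value* at price $\xi>0$ is

$$\Pr\Big[(q,p)\in\bigcup_jB_j\times D_j\Big]-\xi\sum_j\nu(B_j)\mu(D_j).$$

Given $\ell,b\in[1,\infty]$, let $V$ be the supremum of the value over designs in which each $q$ lies in at most $\ell$ sets $B_j$ and each $p$ in at most $b+1$ sets $D_j$.

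**Lemma A.1.** *Fix $\xi$, $\ell$ and $b$. With probability at least $1-1/n$, every index with $t$ lists, an $S$-bit router, at most $\ell$ probes per query and at most $b$ entries for each vector satisfies*

$$\mathrm{Recall}-\xi\,\mathrm{Cost}/n\ \le\ V+(1+\xi)\beta .$$

*Proof.* Apply Observation 1, which can only increase the left side. Let $B_j$ be the set of queries that now probe list $j$. Define

$$\psi(p)=\mathbb E[F(q)\mid p],\qquad \varphi(p)=\max_{J\subseteq[t+1],\ |J|\le b+1}\Big(\Pr\Big[q\in\bigcup_{j\in J}B_j\Bigm|p\Big]-\xi\sum_{j\in J}\nu(B_j)\Big).$$

Both functions take values in $[0,1]$. The pair $(\psi,\varphi)$ ranges over at most $2^S(n+1)^t$ possibilities, all fixed before $P$ is drawn. By Hoeffding's inequality and a union bound, except with probability $2\cdot2^S(n+1)^te^{-2\beta^2n/K}\le1/n$, all of them satisfy

$$\frac1n\sum_{p\in P}\psi(p)\ge\mathbb E_\mu\psi-\beta,\qquad \frac1n\sum_{p\in P}\varphi(p)\le\mathbb E_\mu\varphi+\beta .$$

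Let $J_p$ be the set of lists containing $p$. The first inequality says

$$\frac{\mathrm{Cost}}n\ \ge\ \mathbb E_\nu F-\beta=\frac1n\sum_{p\in P}\sum_{j\in J_p}\nu(B_j)-\beta .$$

Also $\mathrm{Recall}=\frac1n\sum_{p\in P}\Pr[q\in\bigcup_{j\in J_p}B_j\mid p]$. Hence

$$\mathrm{Recall}-\xi\,\mathrm{Cost}/n\le\frac1n\sum_{p\in P}\varphi(p)+\xi\beta\le\mathbb E_\mu\varphi+(1+\xi)\beta .$$

Finally, let $D_j$ be the set of $p$ whose lexicographically first maximizing $J$ contains $j$. This design is admissible and has value $\mathbb E_\mu\varphi$. □

**Lemma A.2.** *Let $(u,v)$ be a uniform orthonormal pair in $\mathbb C^r$, and let $\sigma$ be the uniform measure on complex lines. For measurable sets of lines $B$ and $D$,*

$$\Pr[u\in B,\ v\in D]\le\big(\sigma(B)\,\sigma(D)\big)^{1-1/r}.$$

*Proof.* Put $k=r-1$ and $a(u)=\Pr[v\in D\mid u]$. By Hölder's inequality it suffices to prove

$$\mathbb E\,a(u)^{k+1}\le\sigma(D)^k. \tag{6}$$

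Compare two ways of drawing lines $v_1,\dots,v_k$. In the first they are independent and uniform in $\mathbb C^r$. In the second, $u$ is uniform and they are independent and uniform in $u^\perp$. The first law has density proportional to $\Delta$ with respect to the second, where $\Delta$ is the Gram determinant of the unit vectors $v_i$. This is the Blaschke–Petkantschin formula.

To check it, generate the lines from the columns of a complex Gaussian matrix $G$. In both experiments the column span is uniform and independent of $G^*G$, and $G$ is uniform given these two. The density of $G^*G$ at $X$ is proportional to $\det(X)e^{-\operatorname{tr}X}$ in the first experiment and to $e^{-\operatorname{tr}X}$ in the second (Goodman, 1963). The ratio is proportional to $\Delta$ times the product of the squared column lengths. In the second experiment these lengths are independent of the lines, so they integrate out.

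Now fix $u$ with $a(u)>0$, and identify $u^\perp$ with $\mathbb C^k$. The matrix $\Sigma_u=\mathbb E[vv^*\mid u,\ v\in D]$ is positive definite. Expanding $\Delta=|\det(v_1,\dots,v_k)|^2$ gives

$$\mathbb E[\Delta\mid u,\ v_1,\dots,v_k\in D]=k!\det\Sigma_u .$$

Without the conditioning on $D$, the same expansion gives $\mathbb E\Delta=k!/k^k$. Therefore

$$\sigma(D)^k=k^k\,\mathbb E\big[a(u)^k\det\Sigma_u\big]. \tag{7}$$

Integrating $e^{-x^*\Sigma_u^{-1}x}$ in polar coordinates gives $\det\Sigma_u=\mathbb E[(v^*\Sigma_u^{-1}v)^{-k}\mid u]$. Conditionally on $v\in D$, the mean of $v^*\Sigma_u^{-1}v$ is $k$. Restricting to this event and applying Jensen's inequality yields $\det\Sigma_u\ge a(u)k^{-k}$. Substituting in (7) proves (6). □

*Proof of Theorem 3.1.* For a uniform orthonormal pair, the law of $(q_u,p_v)$ is a pair law. For fixed $u$ and uniform $v$, the variable $|u^*v|^2$ has density $(r-1)(1-x)^{r-2}$ on $[0,1]$. Scores therefore have density at most $r-1$, and the instance is $r$-spread with probability $1-o(1)$.

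Put $x_0=(\alpha/(t+1))^{r/(r-1)}$ and $\xi=(1-1/r)\,x_0^{-1/r}\ge1/2$. The concave function $x^{1-1/r}-\xi x$ is maximized at $x_0$. By Lemma A.2, with $\ell=b=\infty$,

$$V\le(t+1)\big(x_0^{1-1/r}-\xi x_0\big)=\alpha-\xi(t+1)x_0 .$$

Lemma A.1 gives $\mathrm{Cost}/n\ge(t+1)x_0-(1+1/\xi)\beta$, which implies (3). □

**Remark A.3** (Spreadness cannot be dropped)**.** For a bounded Borel set $C\subset\mathbb R^r$ and uniform $u$, Busemann's inequality states that $\mathbb E\,\mathrm{vol}(C\cap u^\perp)^r\le\mathrm{vol}(C)^{r-1}$ (Gardner, 2007). Here each volume is relative to the unit ball of its dimension. Taking $C$ to be the cone over $D$ inside the unit ball gives (6) for real lines.

Lemma A.1 does not use spreadness. So the real version of our instance satisfies (3) already in dimension $d=r(r+1)/2-1$. For $r\ge3$ we then have $1/(r-1)<1/(\sqrt{d+1}-1)$. The exponent of Theorem 3.3 is thus unattainable on unrestricted data.

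*Proof of Theorem 4.1.* Let $f$ be a polynomial of degree less than $k$ whose coefficients are independent and uniform in the complex unit disc. Let $z$ be uniform on the unit circle, and put $y=f(z)$. Given $z$, the variable $y$ has a density $g\le1/\pi$. This density does not depend on $z$ and is supported on $|y|\le k$.

*The instances.* For any $(z,y)$ with $|z|=1$ and $|y|\le k$,

$$|y-f(z)|^2=|y|^2-2\operatorname{Re}\big(\bar yf(z)\big)+|f(z)|^2 .$$

The last term is a real trigonometric polynomial of degree less than $k$. The right side is therefore a sum of $1+2k+(2k-1)=4k$ products, each of a bounded real function of $f$ and a bounded real function of $(z,y)$. Hence

$$-|y-f(z)|^2=C_k\langle x_f,x_{z,y}\rangle$$

for a constant $C_k$ and nonzero vectors in the unit ball of $\mathbb R^{4k}$.

In the first instance the vectors $x_f$, scaled to unit length, are the queries, and the $x_{z,y}$ are the base vectors. In the second instance the roles are exchanged. In both, the pair with $y=f(z)$ scores zero, while an independent base vector scores less almost surely. Because $g\le1/\pi$, the squared distance has density at most 1 when either side is fixed and the other is drawn independently. Both laws are thus pair laws, with $\Gamma_0=C_k$.

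*One rectangle.* Fix $a,\theta\in(0,1)$ and a set $D$ of pairs $(z,y)$ that has probability $w$. Put

$$D'=D\cap\{g(y)\ge\theta\},\qquad a_D(f)=\Pr_z[(z,f(z))\in D'].$$

The sections of $D'$ at fixed $z$ have average area at most $w/\theta$. Draw independent uniform $z_1,\dots,z_k$. Let $\mathcal E$ be the event that they are pairwise at least $a/k$ apart and that every $(z_i,f(z_i))$ lies in $D'$.

Each $z_i$ excludes an arc of measure at most $a/(2k)$. So $\Pr[\mathcal E\mid f]\ge(a/2)^k$ whenever $a_D(f)>a$.

On the other hand, fix separated points $z_i$. By the Vandermonde formula, $(f(z_i))_{i\le k}$ has density at most $\pi^{-k}(k/a)^{k(k-1)}$. So $\Pr[\mathcal E]\le\big((k/a)^{k-1}w/(\pi\theta)\big)^k$. Together,

$$\Pr[a_D(f)>a]\le(Hw)^k,\qquad H=\frac{2k^{k-1}}{\pi\theta a^k}. \tag{8}$$

*A design.* Write the rectangles as $F_j\times D_j$, where $F_j$ is a set of polynomials and $D_j$ has probability $w_j$. Suppose each polynomial lies in at most $b'$ of the $F_j$. Since $\Pr[g(y)<\theta]\le\pi k^2\theta$, the value is at most

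$$\pi k^2\theta+\sum_j\mathbb E\big[\mathbf 1_{F_j}(f)\,(a_{D_j}(f)-\xi w_j)\big].$$

A term with $\xi w_j\ge1$ is nonpositive. By (8), any other term is at most $a\Pr[F_j]+(H/\xi)^k$. Thus

$$V\le\pi k^2\theta+ab'+(t+1)(H/\xi)^k.$$

Choose $\theta=\alpha/(12\pi k^2)$, $a=\alpha/(12b')$ and $\xi=H\,(12(t+1)/\alpha)^{1/k}\ge1$. Then $V\le\alpha/4$. By Lemma A.1, recall at least $\alpha/2$ forces

$$\mathrm{Cost}/n\ \ge\ \frac{\alpha}{4\xi}-2\beta=\Omega_{k,\alpha}\big((b')^{-k}t^{-1/k}\big)-2\beta .$$

On the first instance, take $b'=b$. On the second, first delete from the lists every vector with more than $2b/\alpha$ entries. At most $\alpha n/2$ vectors are deleted, and each contributes at most $1/n$ to the recall. The remaining index has recall at least $\alpha/2$ and no larger cost, so $b'=2b/\alpha+1$ applies. □

### A.2 Upper bound

*Proof of Lemma 3.2.* Add to each of the two laws an atom of mass $\omega=\delta/(10(d+1))$ at each of the vectors $\pm e_i$. Call the resulting measures $\nu$ and $\mu$. Each gains mass $\delta/5$, and its first moment is unchanged. Over invertible $A$, minimize

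$$\Phi(A)=\int\|Af\|\,d\nu+\int\|A^{-\top}z\|\,d\mu .$$

We have $\Phi(I)\le5$ and $\Phi(A)\ge2\omega(\|A\|+\|A^{-1}\|)$. So a minimizer $A$ exists and satisfies the norm bounds.

Write $\tilde f=Af$ and $\tilde z=A^{-\top}z$. For every symmetric $H$, the derivative of $\Phi(e^{xH}A)$ at $x=0$ vanishes. This gives

$$\int\frac{\tilde f\tilde f^\top}{\|\tilde f\|}\,d\nu=\int\frac{\tilde z\tilde z^\top}{\|\tilde z\|}\,d\mu=:\Sigma .$$

Let $\sigma=\operatorname{tr}\Sigma$, and let $\sigma_1$ be the largest eigenvalue of $\Sigma$. For a unit vector $e$, Cauchy–Schwarz gives

$$\Big\langle e,\int\tilde f\,d\nu\Big\rangle^2\le\int\|\tilde f\|\,d\nu\cdot e^\top\Sigma e\le\sigma\sigma_1 .$$

The same holds for $\tilde z$. Therefore $\mathbb E\langle f,z\rangle=\langle\int\tilde f\,d\nu,\int\tilde z\,d\mu\rangle\le\sigma\sigma_1$. On the other hand,

$$\iint\langle f,z\rangle\,\gamma\;d\nu\,d\mu=\operatorname{tr}\Sigma^2\ \ge\ \sigma_1^2+\frac{(\sigma-\sigma_1)^2}{r^2-1}=\frac{(r\sigma_1-\sigma)^2}{r^2-1}+c\,\sigma\sigma_1 .$$

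Pairs that involve an added atom contribute at most $4\delta/5+\delta^2/25\le\delta$ to the left side. This proves (4). □

*Proof of Theorem 3.3.* Put $\Lambda=\ln(2/\eta)$ and define $T$ by $t=16\pi\Lambda Te^T$. If $T<1$, then $t=O(\Lambda)$, and a linear scan meets all the claims, since always $\Gamma\ge1/2$. So assume $T\ge1$. Then $T\le\ln t$ and $s\le t^\kappa$.

*Finite precision.* Discard a list if one of its Gaussian vectors has $\|g_i\|^2>16\pi k(d+1)Te^T$. By Markov's inequality, this has probability at most $e^{-T}/(16\pi T)$.

For any other list, $k$, $\|g_i\|$, $\|A_i\|$ and $\|A_i^{-1}\|$ are bounded by a fixed polynomial in $t$ and $d$, and $\|f_q\|\ge1$. Storing the pilot sample, the $A_i$ and the $g_i$ with $O(\log(td))$ bits per entry therefore determines $X_k(q)$ to within $1/2$. The router probes the list when its estimate is at least $T-1/2$. It thus probes whenever $X_k(q)\ge T$, and only when $X_k(q)\ge T-1$. Its size is $O((sd+tkd^2)\log(td))$ bits. Below, $X_i$ and $Y_i$ denote the exact processes.

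*Increments.* Fix the pilot sample and a pair $(q,p)$. Let $\gamma_i=\langle u_i(q),v_i(p)\rangle$, which has the sign of $M=M(q,p)$. Given the past, the next increments of $X$ and $Y$ are jointly Gaussian and centered, with variance $h$ and correlation $-\gamma_i$. For $Z_i=X_i(q)+Y_i(p)$ and any real $\theta$,

$$\mathbb E\big[e^{\theta Z_{i+1}}\mid\text{past}\big]=e^{\theta Z_i}\,e^{\theta^2h(1-\gamma_i)}. \tag{9}$$

Each of $X_k$ and $Y_k$ is distributed as $N(0,T)$, so it exceeds $T-1$ with probability at most $e^{1-T/2}$. Since $te^{-T/2}=\sqrt{16\pi\Lambda Tt}$, guarantee 3 follows.

*Recall.* Let $p\in G_K(q)$. Fewer than $K$ base vectors score higher than $p$, so $M\le0$ except with probability $Ks/n\le\eta/2$.

Suppose $M\le0$, and let $H_i(x)=\Pr[x+N(0,T-ih)\ge T]$. Nondecreasing functions of two nonnegatively correlated Gaussians are nonnegatively correlated. Hence $H_i(X_i)H_i(Y_i)$ is a submartingale, and

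$$\Pr[X_k\ge T,\ Y_k\ge T]\ \ge\ H_0(0)^2\ \ge\ \frac{e^{-T}}{8\pi T}.$$

The last step uses $\Pr[N(0,1)\ge x]\ge e^{-x^2/2}/(2x\sqrt{2\pi})$ for $x\ge1$.

After discarding, each list still lets $q$ find $p$ with probability at least $e^{-T}/(16\pi T)=\Lambda/t$. Given the pilot sample the lists are independent, so all of them fail with probability at most $e^{-\Lambda}=\eta/2$. This proves guarantee 1.

*The weighted slack.* From now on, $q\sim\mathcal Q$ and a uniform $p\in P$ are independent. Let $\mathbb E_{q,p}$ average over them alone, and put

$$W_i=\mathbb E_{q,p}\big[Me^{\lambda Z_i}\big],\qquad U_i=\mathbb E_{q,p}\big[e^{\lambda Z_i}\big],\qquad a=\lambda^2h .$$

For every pair,

$$Me^{a(1-\gamma_i)}\ \le\ M\big(e^a-(e^a-1)\gamma_i\big). \tag{10}$$

Indeed, the convex function $\gamma\mapsto e^{a(1-\gamma)}$ lies below its chord on $[0,1]$, where $M\ge0$. It lies above the same line for $\gamma<0$, where $M<0$.

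The choice of $A_i$ gives $\mathbb E_{q,p}[M\gamma_ie^{\lambda Z_i}]\ge cW_i-\delta U_i$. By (9) and (10),

$$\mathbb E[W_{i+1}\mid\text{past}]\ \le\ \omega W_i+(e^a-1)\delta U_i,\qquad\omega=1+(1-c)(e^a-1)\ge1.$$

By (9), $\mathbb EU_i\le e^{2\lambda^2T}$. Since $a\le\lambda^2T$, the choice of $\delta$ makes the expectation of the last term at most $1/k$. As $W_0\le2$, induction gives $\mathbb EW_k\le3\omega^k$.

Now $a\le9$, $ka=\lambda^2T$ and $ka^2=\lambda^4Th\le81$. Because $(1-c)\lambda^2=\lambda$,

$$\mathbb EW_k\le3\exp\big((1-c)ka+O(ka^2)\big)=O(e^{\lambda T}).$$

The event $M<0$ means that $p$ beats all $s$ pilot vectors. By symmetry it has probability at most $1/(s+1)\le e^{-\kappa T}$. By (9), the negative part of $Me^{\lambda Z_k}$ then has expectation at most $2e^{(2\lambda^2-\kappa)T}=2e^{\lambda T}$. Consequently

$$\mathbb E\big[\max(M,0)\,e^{\lambda Z_k}\big]=O(e^{\lambda T}). \tag{11}$$

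*Cost.* If $q$ scans $p$ in a given list, then $Z_k\ge2T-1$. Put $\varepsilon=e^{-\rho T}$. Since $\kappa\ge6\rho$ and $t^\kappa\le n$, we have $\varepsilon\ge n^{-1/3}$. We bound the probability of $Z_k\ge2T-1$ jointly with each of three events.

- For $M<0$, it is at most $e^{-\kappa T}\le e^{-(1+\rho)T}$.
- The event $0\le M\le\varepsilon$ has probability at most $\Gamma\varepsilon$, by spreadness. For such a pair all $\gamma_i\ge0$, so (9) gives $\mathbb Ee^{Z_k}\le e^T$. By Markov's inequality, the contribution is at most $\Gamma\varepsilon\,e^{1-T}$.
- For $M>\varepsilon$, Markov's inequality and (11) give $O(e^{\lambda T})\,e^{-\lambda(2T-1)}/\varepsilon=O(e^{-(1+\rho)T})$, because $\lambda=1+2\rho$.

Summing over the $t$ lists and the $n$ vectors,

$$\mathbb E\,\mathrm{Cost}=O\big(\Gamma\,n\,t\,e^{-(1+\rho)T}\big)=O\big(\Gamma\,n\,(\Lambda T)^{1+\rho}\,t^{-\rho}\big).$$

Since $\rho\le1$, this is guarantee 2. □

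*Proof of Corollary 3.4.* We have $t^{\kappa+2\rho}\le n^{1-\Omega(1)}$. For large $n$, Theorem 3.3 therefore applies with $\eta=(1-\alpha)/3$ and gives the upper bound. For routers of that size, $\beta=\tilde O(\sqrt{t^\kappa/n})=o(t^{-\rho})$, so Theorem 3.1 gives the lower bound. □

*Proof of Corollary 3.5.* Almost surely, $P$ with the empirical query distribution is $\Gamma$-spread. Theorem 3.3 gives guarantee 1 for every query and bounds the expected cost on the sample.

Condition on the pilot sample, which is independent of the sampled queries. The function $F$ of Observation 1 is determined by the stored $A_i$ and $g_i$ and by the list sizes. It therefore belongs to a fixed family of $\exp(\tilde O(td^2))$ functions with values in $[0,1]$. By Hoeffding's inequality and a union bound, the largest gap between true and empirical mean over this family has expectation $\tilde O(\sqrt{td^2/m})$. Multiplying by $n$ gives the claim. □
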